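# A Short Proof of the Bound Behind the Multilabel Naive Credal Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof of the main theorem of Antonucci and Corani on the multilabel naive credal classifier is presented. The theorem states that their algorithm bounds from above the quantity which decides whether a label state occurs in a maximal sequence. The bound is obtained by checking it on one sequence, which the algorithm itself builds. It is proved for the set of priors over which the original computations optimise, where the marginal prior weights of the subclasses vary freely. The original description of the model lists a further constraint on these weights. Under that constraint the theorem is false, as five observations suffice to show. The same proof covers this case too, once an infimum in the algorithm is replaced by an endpoint value.

*Keywords:* Credal classification, imprecise Dirichlet model, multilabel classification, maximality.

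## 1. Introduction

A *credal classifier* learns a set of probability distributions and discards a class only if some other class is more probable under all of them. The standard example is Zaffalon's naive credal classifier [7]. In *multilabel* problems the outcomes are sequences of $q$ Boolean labels, and comparing all $2^q$ of them soon becomes infeasible.

De Bock and de Cooman overcame a similar difficulty for imprecise hidden Markov models by dynamic programming [4]. Antonucci and Corani did so for multilabel data with the *multilabel naive credal classifier* (MNCC) [1, 2]. They give a formula for comparing two sequences [2, Theorem 1]. Their main result [2, Theorem 2] is an efficiently computable upper bound, which can certify that some undominated sequence has a given label in a given state.

The proof in [2] exchanges a minimum with a maximum, studies how the optimal labels depend on the prior, and adds a further approximation where they do depend on it. It needs two preparatory propositions and leaves one case to the reader. It also has a gap: the exchange, from Eq. (A.6) to Eq. (A.7) of [2], replaces a min-max by a max-min, and so gives a lower bound where an upper bound is needed. We know of no later proof or correction.

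Our proof uses none of these steps. To bound a minimum from above, one good sequence is enough. The algorithm builds a sequence in order to face the competitors that differ from it in the first label. We show, by one line of inequalities, that this sequence also meets the bound against all the other competitors.

The statement needs one qualification. The computations in [2] ignore one of the constraints listed in the description of the model. Without that constraint, we prove both theorems of [2], for every label and including zero counts. With it, both theorems are false, and we prove the bound for a slightly modified algorithm.

Section 2 fixes the notation and Section 3 describes the two sets of priors. The algorithm and the theorems are stated in Section 4. The counterexample is in Section 5, conclusions are in Section 6, and the appendix contains the proofs.

## 2. Preliminaries

We consider Boolean labels $C_1,\dots,C_q$ with $q\ge2$, and features $F_1,\dots,F_m$ with $m\ge1$. Each feature has finitely many possible values, and at least two. We write $\neg x:=1-x$. The label $C_1$ is the *superclass* and the others are the *subclasses*. Throughout, the index $i$ ranges over $2,\dots,q$, the index $j$ over $1,\dots,q$, and $k$ over $1,\dots,m$.

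An instance $\boldsymbol f=(f_1,\dots,f_m)$ and a data set of $N$ complete observations are fixed. We denote by

- $n_j(x)$ the number of observations with $C_j=x$;
- $n_j^k(x)$ the number with $C_j=x$ and $F_k=f_k$;
- $n_i(a,x)$ the number with $C_1=a$ and $C_i=x$.

The *imprecise Dirichlet model* [6] adds to each count $n(\cdot)$ a term $s\,t(\cdot)$. The equivalent sample size $s>0$ is fixed, while the vector $\boldsymbol t$ of the prior weights ranges over a feasible region.

## 3. The Multilabel Naive Credal Classifier (MNCC)

In the MNCC the superclass is the parent of every subclass, and each label is the parent of its own copy of the features. A sequence $\boldsymbol c\in\{0,1\}^q$ therefore receives the probability

$$
P_{\boldsymbol t}(\boldsymbol c,\boldsymbol f)=\frac{n_1(c_1)+st_1(c_1)}{N+s}\prod_{i}\frac{n_i(c_1,c_i)+st_i(c_1,c_i)}{n_1(c_1)+st_1(c_1)}\prod_{j,k}\frac{n_j^k(c_j)+st_j^k(c_j)}{n_j(c_j)+st_j(c_j)}. \tag{1}
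$$

The *decoupled* region $\mathcal T$ consists of the strictly positive weights such that

$$
t_j(0)+t_j(1)=1,\qquad t_i(a,0)+t_i(a,1)=t_1(a),\qquad t_j^k(x)<t_j(x). \tag{2}
$$

The slack in the last constraint is the weight of the values of $F_k$ other than $f_k$. The *coupled* region $\mathcal T^*\subset\mathcal T$ is defined by the additional constraint

$$
t_i(0,x)+t_i(1,x)=t_i(x). \tag{3}
$$

Section 5 of [2] lists Eq. (3), but the optimisation in its appendix does not enforce it. There $t_i(a,x)$ is sent to one while $t_i(x)$ still ranges over $(0,1)$. As Theorem 1 below confirms, the formulae of [2] are the exact ones for $\mathcal T$.

## 4. Inference with the MNCC

### 4.1. Maximal Sequences and Maximal Labels

For two sequences $\boldsymbol c'$ and $\boldsymbol c''$, let

$$
D(\boldsymbol c',\boldsymbol c''):=\inf_{\boldsymbol t\in\mathcal T}\frac{P_{\boldsymbol t}(\boldsymbol c',\boldsymbol f)}{P_{\boldsymbol t}(\boldsymbol c'',\boldsymbol f)}.
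$$

Following [2], we say that $\boldsymbol c'$ *dominates* $\boldsymbol c''$ if $D(\boldsymbol c',\boldsymbol c'')>1$. Undominated sequences are called *maximal* [5]. Thus a maximal sequence with $C_l$ in the state $\tilde c_l$ exists if and only if

$$
\Gamma_l(\tilde c_l):=\min_{\boldsymbol c'':\,c''_l=\tilde c_l}\ \max_{\boldsymbol c'}D(\boldsymbol c',\boldsymbol c'')
$$

is at most one. We write $D^*$ and $\Gamma^*_l$ for the same quantities with $\mathcal T^*$ in place of $\mathcal T$.

### 4.2. Solving the Optimisation

For $a,x\in\{0,1\}$ and $0<u<1$, define

$$
\psi_j(x,u):=\prod_k\frac{n_j^k(\neg x)}{n_j(\neg x)+s(1-u)}\cdot\frac{n_j(x)+su}{n_j^k(x)+su},
$$

$$
g_i(\neg x,x):=\inf_{0<u<1}\psi_i(x,u),\qquad g_i(x,x):=1, \tag{4}
$$

$$
h(a,u):=\left[\frac{n_1(a)+su}{n_1(\neg a)+s(1-u)}\right]^{q-2}\psi_1(a,u),\qquad r_i(a,x):=\frac{n_i(a,\neg x)\,g_i(\neg x,x)}{n_i(a,x)+s}.
$$

Our $g_i$ and $h$ are the functions $\tilde g_i$ and $h$ of [2]. Given two sequences, put $a:=c''_1$ and

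$$
E(\boldsymbol c',\boldsymbol c''):=
\begin{cases}
\displaystyle\prod_{i:\,c'_i\ne c''_i}r_i(a,c''_i)&\text{if }c'_1=a,\\[3ex]
\displaystyle\inf_{0<u<1}h(a,u)\prod_i\frac{n_i(\neg a,c'_i)\,g_i(c'_i,c''_i)}{n_i(a,c''_i)+su}&\text{if }c'_1=\neg a.
\end{cases} \tag{5}
$$

The first result is the dominance test of [2].

**Theorem 1.** *For the decoupled region, $D=E$. Moreover, the functions minimised in Eq. (4) and Eq. (5) are convex in $u$.*

Its proof uses the endpoint substitution of [7], as in [2]. We include it to keep the paper self-contained and claim no new idea for it.

Algorithm 1 is that of [2], with the branches $l=1$ and $l>1$ merged.[^1] In line 6, ties are broken arbitrarily, a positive number divided by zero is $+\infty$, and $0/0$ may be given any value.

[^1]: Lines 11 and 21 of the pseudocode in [2] print the two label arguments of $\tilde g_i$ in reverse order. We use the order found in line 8, Section 7 and Eq. (A.11) of that paper.

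---

**Algorithm 1** MNCC: computation of the bound

**Input:** a label index $l$ and a state $\tilde c_l$. **Output:** $\gamma_l(\tilde c_l)$.

1. $A\leftarrow\{\tilde c_l\}$ if $l=1$, and $A\leftarrow\{0,1\}$ otherwise
2. **for** $a\in A$ **do**
3. &emsp; $(\hat c'_1,\hat c''_1)\leftarrow(\neg a,a)$
4. &emsp; **for** $i\leftarrow2,\dots,q$ **do**
5. &emsp;&emsp; $M_i(x)\leftarrow\max_y n_i(\neg a,y)\,g_i(y,x)$ for $x=0,1$
6. &emsp;&emsp; $\hat c''_i\leftarrow\tilde c_l$ if $i=l$, and $\hat c''_i\leftarrow\arg\min_xM_i(x)/n_i(a,x)$ otherwise
7. &emsp;&emsp; $\hat c'_i\leftarrow\arg\max_y n_i(\neg a,y)\,g_i(y,\hat c''_i)$
8. &emsp;&emsp; $\phi_i\leftarrow\max\{1,r_l(a,\tilde c_l)\}$ if $i=l$, and $\phi_i\leftarrow\min_x\max\{1,r_i(a,x)\}$ otherwise
9. &emsp; $\Phi(a,a)\leftarrow\prod_i\phi_i$
10. &emsp; $\Phi(\neg a,a)\leftarrow E(\hat{\boldsymbol c}',\hat{\boldsymbol c}'')$
11. **return** $\gamma_l(\tilde c_l):=\min_{a\in A}\max\{\Phi(a,a),\Phi(\neg a,a)\}$

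---

We can now state the main theorem.

**Theorem 2.** *For the decoupled region, every label index $l$ and every state $\tilde c_l$,*

$$
\Gamma_l(\tilde c_l)\le\gamma_l(\tilde c_l).
$$

In particular, $\gamma_l(\tilde c_l)\le1$ certifies that some maximal sequence has $C_l=\tilde c_l$. For the coupled region the same certificate is available after one change, which also spares the minimisations in Eq. (4).

**Theorem 3.** *Let $\gamma^*_l(\tilde c_l)$ be the output of Algorithm 1 when $g_i(\neg x,x)$ is replaced everywhere, including in $r_i$ and $E$, by*

$$
g^*_i(\neg x,x):=\lim_{u\to1}\psi_i(x,u)=\prod_k\frac{n_i^k(\neg x)}{n_i(\neg x)}\cdot\frac{n_i(x)+s}{n_i^k(x)+s},
$$

*where the product is read as zero if $n_i(\neg x)=0$. Then, for the coupled region, every $l$ and every $\tilde c_l$,*

$$
\Gamma^*_l(\tilde c_l)\le\gamma^*_l(\tilde c_l).
$$

The three theorems are proved in the appendix.

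## 5. A Demonstrative Example

Let us show that Theorems 1 and 2 fail for the coupled region. Take $q=2$, $s=1$, one Boolean feature observed as $f_1=1$, and the data in Table 1. We ask whether a maximal sequence can have $C_2=0$.

| $C_1$ | $C_2$ | $F_1$ | Observations |
|:-:|:-:|:-:|:-:|
| 1 | 1 | 1 | 3 |
| 1 | 0 | 1 | 1 |
| 0 | 1 | 0 | 1 |

Table 1: A data set that separates the two regions

Here $\psi_2(0,u)=3/(5-u)$, so $g_2(1,0)=3/5$ and $r_2(1,0)=9/10$. Hence $\Phi(1,1)=1$. Since $n_1^1(0)=0$, we also have $\Phi(0,1)=0$. This would remain true if line 10 used the exact infimum over $\mathcal T^*$, as one can let $t_1^1(0)\to0$. The output is never below one, so $\gamma_2(0)=1$.

Now take any $\boldsymbol t\in\mathcal T^*$ and put $v:=t_2(0)$. Eq. (3) gives $t_2(1,0)<v$. Every feature factor in Eq. (1) is at most one, and therefore

$$
\frac{P_{\boldsymbol t}((1,1),\boldsymbol f)}{P_{\boldsymbol t}((1,0),\boldsymbol f)}\ge\frac3{1+v}\cdot\frac3{5-v}\ge\frac98,
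\qquad
\frac{P_{\boldsymbol t}((1,1),\boldsymbol f)}{P_{\boldsymbol t}((0,0),\boldsymbol f)}\ge3\cdot\frac45\cdot\frac35>\frac98 .
$$

Both sequences with $C_2=0$ are thus dominated, and

$$
\Gamma^*_2(0)\ge9/8>1=\gamma_2(0).
$$

The dominance test fails as well, because $E((1,1),(1,0))=9/10$. The modified algorithm uses $g^*_2(1,0)=3/4$ and returns $9/8$, which is the exact value of $\Gamma^*_2(0)$.

## 6. Conclusions

For the decoupled priors, the bound behind the MNCC follows from testing one sequence built by the algorithm. No exchange of optimisations is needed, and the superclass requires no separate treatment. For the coupled priors the original bound is false, but the same argument proves its endpoint version. Both results are one-sided: they certify that a state occurs in a maximal sequence, and draw no conclusion from an output above one. The efficient exact computation of $\Gamma^*_l$ is left for future work.

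## Appendix A. Proofs

**Proof of Theorem 1.** Put $a:=c''_1$ and fix the weights $u_j:=t_j(c''_j)$, which in $\mathcal T$ range freely over $(0,1)^q$. Cancel the factors of Eq. (1) common to the two sequences. The remaining ratio increases with the weights $t_i(c'_1,c'_i)>0$ and $t_j^k(c'_j)>0$ that occur in it. It decreases with the weights $t_i(a,c''_i)<u_1$ and $t_j^k(c''_j)<u_j$.

All these bounds can be approached at once. Indeed, the only constraint linking two of these weights is $t_i(a,c'_i)+t_i(a,c''_i)=u_1$, for $c'_1=a$ and $c'_i\ne c''_i$, and the bounds satisfy it. For fixed $u_1,\dots,u_q$, the infimum is therefore

$$
\prod_{i:\,c'_i\ne c''_i}\frac{n_i(a,c'_i)\,\psi_i(c''_i,u_i)}{n_i(a,c''_i)+su_1}
\qquad\text{or}\qquad
h(a,u_1)\prod_i\frac{n_i(\neg a,c'_i)}{n_i(a,c''_i)+su_1}\prod_{i:\,c'_i\ne c''_i}\psi_i(c''_i,u_i), \tag{A.1}
$$

according to whether $c'_1=a$ or $c'_1=\neg a$. Each $u_i$ with $i\ge2$ occurs in at most one nonnegative factor, so minimising over it turns $\psi_i$ into $g_i$. The first expression is minimised over $u_1$ as $u_1\to1$. This gives Eq. (5).

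For convexity, pair each numerator $n_j(x)+su$ of $\psi_j$ with its denominator $n_j^k(x)+su$. In Eq. (5), pair the other $q-2$ copies of $n_1(a)+su$ with $q-2$ of the denominators $n_i(a,c''_i)+su$. Each pair has the form $1+\alpha/(\beta+su)$ with $\alpha,\beta\ge0$. The unpaired factors are nonnegative constants or reciprocals of positive affine functions. Such reciprocals are log-convex, and sums and products of log-convex functions are log-convex [3, Section 3.5]. Each objective is thus zero or log-convex, hence convex. □

**Proof of Theorem 2.** Since $n_i^k(x)\le n_i(x)$, we have

$$
\frac{n_i^k(x)}{n_i(x)+s(1-u)}\le\frac{n_i^k(x)+su}{n_i(x)+su}.
$$

Multiplying over $k$ and over $x=0,1$ gives $\psi_i(0,u)\,\psi_i(1,u)\le1$ for every $u$. Hence

$$
g_i(1,0)\,g_i(0,1)\le1. \tag{A.2}
$$

Fix $a\in A$. By Theorem 1, it suffices to find one sequence $\boldsymbol c''$ with $c''_l=\tilde c_l$ such that

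$$
E(\boldsymbol c',\boldsymbol c'')\le\Phi(c'_1,a)\quad\text{for every }\boldsymbol c'. \tag{A.3}
$$

Suppose first that $n_1(\neg a)>0$. We take the sequence $\boldsymbol c'':=\hat{\boldsymbol c}''$ that the algorithm builds for this $a$.

*Competitors with $c'_1=\neg a$.* In Eq. (5), the sequence $\boldsymbol c'$ enters only through the numerators $n_i(\neg a,c'_i)\,g_i(c'_i,c''_i)$. These do not depend on $u$, and line 7 maximises each of them. Thus $E(\boldsymbol c',\boldsymbol c'')\le\Phi(\neg a,a)$.

*Competitors with $c'_1=a$.* Every $\phi_i$ is at least one, and $\phi_l\ge r_l(a,\tilde c_l)$ if $l>1$. By Eq. (5), it is then enough to show that

$$
r_i(a,c''_i)\le1\quad\text{for every subclass }i\ne l. \tag{A.4}
$$

Write $x:=c''_i$ and $G:=g_i(\neg x,x)$. We may assume $G>0$, as otherwise $r_i(a,x)=0$. By Eq. (A.2),

$$
G\,M_i(\neg x)=\max\{G\,n_i(\neg a,\neg x),\ G\,g_i(x,\neg x)\,n_i(\neg a,x)\}\le\max\{G\,n_i(\neg a,\neg x),\ n_i(\neg a,x)\}=M_i(x).
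$$

The choice in line 6 gives $M_i(x)\,n_i(a,\neg x)\le M_i(\neg x)\,n_i(a,x)$, also when a denominator vanishes. Combining the two inequalities,

$$
G\,M_i(x)\,n_i(a,\neg x)\ \le\ G\,M_i(\neg x)\,n_i(a,x)\ \le\ M_i(x)\,n_i(a,x).
$$

Now $M_i(x)>0$, because $G>0$ and $n_i(\neg a,0)+n_i(\neg a,1)=n_1(\neg a)>0$. Dividing by it gives $G\,n_i(a,\neg x)\le n_i(a,x)$, which implies Eq. (A.4).

Finally, suppose that $n_1(\neg a)=0$. The second line of Eq. (5) then vanishes whenever $c''_1=a$. So Eq. (A.3) holds for any sequence with $c''_1=a$ and $c''_l=\tilde c_l$ that satisfies Eq. (A.4). Such a sequence exists because $r_i(a,0)\,r_i(a,1)\le1$ by Eq. (A.2). □

**Proof of Theorem 3.** Let $E^*$ denote Eq. (5) with $g^*_i$ in place of $g_i$, where $g^*_i(x,x):=1$. The proof of Eq. (A.3) used only that $g_i$ is nonnegative, equals one on equal arguments, and satisfies Eq. (A.2). Letting $u\to1$ in $\psi_i(0,u)\,\psi_i(1,u)\le1$ shows that $g^*_i$ has these properties too. It therefore remains to check that $D^*\le E^*$.

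Given $\boldsymbol c'$ and $\boldsymbol c''$, put $a:=c''_1$. For $u_1,\varepsilon\in(0,1)$, set

$$
t_1(a)=u_1,\qquad t_i(a,c''_i)=(1-\varepsilon)u_1,\qquad t_i(\neg a,c'_i)=\varepsilon(1-u_1).
$$

Eqs. (2) and (3) determine the other weights of the labels, all of them positive. They give $t_i(c''_i)=1-\varepsilon$ whenever $c'_i\ne c''_i$.

Send the weights of the features to their bounds as in the proof of Theorem 1, and then let $\varepsilon\to0$. The ratio of the two probabilities tends to Eq. (A.1), with each $\psi_i(c''_i,u_i)$ replaced by $g^*_i(c'_i,c''_i)$. All the weights used lie in $\mathcal T^*$, so this limit is at least $D^*(\boldsymbol c',\boldsymbol c'')$. Its infimum over $u_1$ is $E^*(\boldsymbol c',\boldsymbol c'')$. □
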